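\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\av}[1]{\langle #1\rangle}
\begin{document}

\title[A large dam seen through gauges]{Optimal control of a large dam whose level is seen only through gauges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a dam of large capacity $L$ with Poisson input and light-tailed release times. Damage at either boundary has a cost of order $L$, the cost of water depends on the level, and working at load $1+u$ costs $\kappa u^2$. The level is hidden. At each release the operator learns only its position relative to the two boundaries and to $m$ gauges. The gauges may be placed anywhere, and all past readings may be used in any way. We study the least long-run cost in excess of the cheapest water cost.

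Let $l_k$ be the $k$-fold iterated logarithm of $L$, and let $\sigma^2$ be the normalized second moment of the release time. If the water cost is non-increasing and has slope $-h<0$ at the top of the dam, then for every fixed $m\ge1$ the excess is asymptotic to
$$\chi\Big(\frac{\kappa\sigma^4h^2\,l_{2m}l_{2m+1}}{2L^2}\Big)^{1/3},$$
where $\chi$ is a universal constant defined by a Brownian first passage problem. If the water cost is constant and $m\geq2$ is fixed and even, the excess is asymptotic to $2\kappa\sigma^4l_ml_{m+1}/L^2$. For both kinds of costs we also find the order of the excess uniformly in $m\ge0$. The rules attaining the exact constants move the unseen level along the curve of the law of the iterated logarithm.
\end{abstract}
\maketitle

\section{Introduction}

In the large dam of Abramov \cite{A07,A}, units of water arrive in a Poisson stream and are released one at a time. The normal levels are $1,\ldots,L$. An empty dam costs $J_1=j_1L$ per time unit, operation above $L$ costs $J_2=j_2L$ per time unit, and the normal level $i$ carries a water cost $c_i$ that does not increase with $i$. The control is a single number, the load used at all normal levels. Its optimal value is $1+O(1/L)$, and the resulting cost stays a fixed amount above the cheapest water cost $c_L$. Compound Poisson input is treated in \cite{A18}.

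It is pointed out in \cite{A} that a realistic output should depend on the level. To use the level one has to measure it, and the dam of \cite{A} registers only passages across its two boundaries. We determine what can be achieved when $m$ further levels are registered. This is a control problem with partial observation, in which neither the memory of the operator nor the number of different loads is restricted.

The model is as follows. The input rate is $\lambda$. Let $S\ge0$ be a random variable with $\E S=1$ and $\E e^{\theta S}<\infty$ for some $\theta>0$. Put $\sigma^2=\E S^2$; this is the parameter $\rho_{1,2}$ of \cite{A} at load one. Let $X_k$ be the level just after the $k$th departure, with $X_0=0$. If $X_k\le L$, the operator chooses $u_k\in[-\frac12,\frac12]$, and the next release time is $(1+u_k)/\lambda$ times an independent copy of $S$. If $X_k>L$, the release time has a fixed distribution $B_2$ with load $\rho_2\in(0,1)$, and we put $u_k=0$. Thus
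$$X_{k+1}=\max(X_k,1)+\xi_{k+1},$$
where $\xi_{k+1}+1$ is the number of arrivals during the release.

\emph{Gauges} are integers $0<z_1<\dots<z_m<L$. They cut the normal levels into the \emph{zones} $(0,z_1],(z_1,z_2],\ldots,(z_m,L]$. The \emph{reading} at time $k$ tells which zone contains $X_k$, or that $X_k=0$, or that $X_k>L$. A \emph{rule} chooses $u_k$ as a measurable function of the readings at times $0,\ldots,k$ and of an independent random seed. The arrivals and the lengths of the release times are not observed. The case $m=0$ has the sensors of \cite{A}, and $m=L-1$ means exact measurement.

The objective function is
\begin{equation}\label{J}
J=\limsup_{n\to\infty}\frac1n\sum_{k<n}\E\big[J_1\one\{X_k=0\}+\rho_2J_2\one\{X_k>L\}+c_{X_k}+\kappa u_k^2\big],
\end{equation}
where $j_1,j_2,\kappa>0$ and $c_i=0$ outside the normal levels. The first three terms are the costs of \cite{A}, counted at departures. The last term is new and is the cost of regulation. For the optimal loads of \cite{A} it is $O(L^{-2})$, so it does not affect the problem solved there. Without it, the operator could push the level at full strength free of charge.

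We take $c_i=\phi\big(\frac{i-1}{L-1}\big)$ for $1\le i\le L$, where $\phi$ is positive and non-increasing on $[0,1]$. The costs are called \emph{constant} if $\phi$ is constant, and \emph{sloping} if $\phi$ has a left derivative $-h<0$ at the point $1$. The linear costs of \cite{A} are sloping. Define
$$\Delta_m(L)=\inf J-c_L,$$
where the infimum is over all positions of $m$ gauges and all rules. Put $l_0=L$, $l_{k+1}=\max(1,\ln l_k)$ and
$$
\Psi_0=L,\qquad \Psi_m=l_m\ \ (m\text{ odd}),\qquad \Psi_m=l_ml_{m+1}\ \ (m\ge2\text{ even}).
$$
We answer two questions.

\smallskip
1. What is the least cost with a given number of gauges, and how is it attained?

\smallskip
For sloping costs and every fixed $m\ge1$, Theorem \ref{T2} gives
$$\Delta_m(L)\sim\chi\Big(\frac{\kappa\sigma^4h^2\,l_{2m}l_{2m+1}}{2L^2}\Big)^{1/3}.$$
To define $\chi$, let $\beta$ be a standard Brownian motion. Let $\mathcal G$ be the set of continuous piecewise linear functions $g$ on $[0,\infty)$ with finitely many pieces, $g(0)>0$ and negative last slope. Then
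\begin{equation}\label{chi}
\chi=\inf_{g\in\mathcal G}\frac{1+\E\int_0^{\tau_g}(g(s)+\beta(s))\,ds}{\E\tau_g},\qquad \tau_g=\inf\{s:g(s)+\beta(s)\le0\}.
\end{equation}
For constant costs and fixed even $m\ge2$, Theorem \ref{T1} gives $\Delta_m(L)\sim2\kappa\sigma^4l_ml_{m+1}/L^2$. Both formulas involve the release time only through $\sigma^2$, and neither contains $j_1$, $j_2$ or $B_2$.

The mechanism is the following. Just after a gauge is crossed, the operator knows the level, and then moves it blindly away from the gauge along a curve $a\sqrt t$. Over $N$ logarithmic time scales this costs $\kappa a^2N/4$. By the law of the iterated logarithm, the noise stays below the curve only if $a^2$ is at least about $2\sigma^2\ln N$. If crossing the next gauge towards the boundary costs $Q$, then $N$ turns out to be about $\ln\ln Q$. So each gauge on a given side takes two logarithms of the cost behind it. Sloping costs keep the level near the top, and only one side needs gauges. With constant costs both sides do.

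\smallskip
2. How many gauges are as good as exact measurement?

\smallskip
Uniformly in $m$, we prove that $\Delta_m(L)\asymp\Psi_m/L^2$ for constant costs and $\Delta_m(L)\asymp(\Psi_{2m}/L^2)^{1/3}$ for sloping costs. Corollary \ref{C} deduces the number of gauges needed to come within a constant factor of exact measurement. For $m=0$, and for odd $m$ with constant costs, we obtain the order but not the constant. We do not evaluate $\chi$ in closed form.

\smallskip
The closest earlier results known to us concern related models. With full observation, Ata, Harrison and Shepp \cite{AHS} solved the drift control problem for a finite Brownian buffer. Lifshits and Setterqvist \cite{LS} found the inverse-square cost of keeping a Brownian motion in a strip by Markovian control. Srivastava and Koksal \cite{SK} obtained a loss of order $(\ln L)^2/L^2$ for a battery by switching between two rates at one threshold. For a queue with linear waiting costs, the two-price rule of Kim and Randhawa \cite{KR} is within the cube root of a logarithm of the optimal order. Qu and Varma \cite{QV} showed that two rates cannot avoid a logarithmic factor, while fully state-dependent rates can. These threshold rules use one gauge and no memory. In our model, the best use of one gauge loses the factors $\ln L$ (constant costs) and $(\ln\ln L\cdot\ln\ln\ln L)^{1/3}$ (sloping costs) against exact measurement.

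Storage with a coarsely observed level has been studied by dynamic programming and numerical optimization \cite{BCS,MBZ}. We know of no earlier determination of the large-capacity optimum over rules with memory. Our tools are classical: entropy inequalities \cite{DE}, Sparre Andersen's theorem \cite{F}, and the inequalities of Hardy \cite{HLP} and Anderson \cite{An}. Lemmas \ref{persist} and \ref{leap} adapt the two halves of the usual proof of the law of the iterated logarithm; for square-root boundaries see also Breiman \cite{B}.

Section \ref{S2} contains estimates valid for every rule. In Section \ref{S3} we construct rules and compute their costs. Section \ref{S4} combines the two parts into the solution of the control problem, and Section \ref{S5} returns to linear costs.

\section{Long-run frequencies under an arbitrary rule}\label{S2}

\subsection{Preliminaries}
Throughout, $L$ is large. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $L$, $m$, the gauges or the rule.

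Let $P_u$ be the law of $\xi_{k+1}$ when $X_k\le L$ and $u_k=u$. It has mean $u$, variance
\begin{equation}\label{var}
\sigma^2+(2\sigma^2-1)u+(\sigma^2-1)u^2,
\end{equation}
and an exponential moment bounded uniformly in $u$. A \emph{plan} is a deterministic sequence of controls $u_0,u_1,\ldots$. The \emph{energy} of a sequence of controls is the sum of their squares. The \emph{free walk} $Y_t$ of a plan starts at $0$ and has independent steps with laws $P_{u_0},P_{u_1},\ldots$. We write $Y_t=d(t)+M_t$ with $d(t)=\sum_{k<t}u_k$, and denote by $Y^0$ the free walk of the zero plan. If all $|u_k|\le\bar u$, the Bernstein and Berry--Esseen inequalities give
\begin{gather}
\PP\Big\{\max_{s\le t}|M_s|\ge x\Big\}\le2\exp\Big(-\frac{x^2}{2t(\sigma^2+C\bar u)+Cx}\Big),\label{bern}\\
\sup_a\PP\{a\le Y_t\le a+x\}\le C(x+1)/\sqrt t.\label{conc}
\end{gather}
The martingale bound \eqref{bern} also holds for adapted controls.

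The relative entropy of two Poisson laws with means $a$ and $b$ is at most $(a-b)^2/b$. Averaging over $S$ gives
\begin{equation}\label{kl}
\KL(P_u\|P_v)\le2(u-v)^2.
\end{equation}
We use the chain rule for relative entropy and the standard inequalities \cite{DE}
\begin{equation}\label{dv}
\int F\,dP+\KL(P\|Q)\ge-\ln\int e^{-F}dQ,\qquad Q(B)\ln\frac1{P(B)}\le\KL(Q\|P)+\ln2.
\end{equation}

Fix gauges and a rule, and let $\F_k$ be generated by the seed and $X_0,\ldots,X_k$. Partial observation enters through the following fact. If $X_k$ lies in a zone $Z$, the controls that would be used if all further readings were $Z$ form an $\F_k$-measurable sequence, \emph{the plan at time $k$}. Given $\F_k$, the process $X_{k+t}-X_k$ is the free walk of this plan up to and including its exit from $Z$.

For a bounded sequence of random variables put $\av{F}=\lim n^{-1}\sum_{k<n}\E F_k$. The limit is taken along a fixed free ultrafilter that realizes the upper limit in \eqref{J}. This average is linear, monotone and invariant under shifts of $k$. For indicators we call it the \emph{frequency}. Let $\pi(O)$ be the frequency of $\{X_k\in O\}$. Let $H(O,n)$ be the frequency of the event that at least one of $X_k,\ldots,X_{k+n-1}$ lies in $O$; it is subadditive in $n$. Put
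$$\gamma=J-c_L,\qquad e_k=u_k^2+L\one\{X_k\notin[1,L]\}.$$
Then $\kappa\av{u^2}\le\gamma$ and $\av e\le C\gamma$.

\begin{lem}\label{comp}
Let $k$ be a bounded stopping time, and let $F$ be a function of paths of $n$ steps with $0\le F\le L$. On $\{X_k=x\}$,
$$\E\Big[F(X_k,\ldots,X_{k+n})+2\sum_{j=k}^{k+n-1}e_j\,\Big|\,\F_k\Big]\ge-\ln\E e^{-F(x+Y^0_0,\ldots,x+Y_n^0)}.$$
\end{lem}

\begin{proof}
Let $\widehat X$ follow $X$ from time $k$ until it is first outside $[1,L]$, and then make independent steps with law $P_0$. By \eqref{kl}, the conditional law of its $n$ steps has relative entropy at most $2\E[\sum u_j^2\mid\F_k]$ with respect to $P_0^{\otimes n}$. Also $F(\widehat X)\le F(X)+L\sum\one\{X_j\notin[1,L]\}$. Now use the first inequality in \eqref{dv}.
\end{proof}

From now on in this section $W$ is an integer with $L^{1/4}\le W\le L$, and
$$T=W^2,\qquad\Gamma=T\gamma.$$
A \emph{half-line} is a set of integers of the form $\{x\le a\}$ or $\{x>a\}$.

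\subsection{From one gauge to the next}
The first lemma shows that a half-line which is rarely occupied is rarely touched.

\begin{lem}\label{touch}
There is $C_0$ such that for every half-line $O$ and $C_0\le\Lambda\le\min(n,L)$,
$$H(O,n)\le C\,\frac{\Lambda\pi(O)+n\gamma}{\ln\Lambda}.$$
\end{lem}

\begin{proof}
Let $F$ be $\Lambda/n$ times the number of visits to $O$ at steps $1,\ldots,n$. For a centred random walk with finite positive variance, the probability that exactly $j$ of the first $n$ sums are positive is at most $C((j+1)(n-j+1))^{-1/2}$; see \cite[XII.7--8]{F}. Applying this to $Y^0$ or $-Y^0$, we get $\E e^{-F(x+Y^0)}\le C\Lambda^{-1/2}$ for $x\in O$. Use Lemma \ref{comp} at the first visit to $O$ in $[k,k+n)$ and average over $k$. This gives
$$(\tfrac12\ln\Lambda-C)H(O,n)\le2\Lambda\pi(O)+4n\av e.\qedhere$$
\end{proof}

The second lemma uses the fact that the operator cannot notice a fast passage through a zone.

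\begin{lem}\label{cross}
Let $O'\subset O$ be half-lines such that $O\setminus O'$ lies in one zone and has at most $W$ points. For $2\le\Lambda\le\ln L$,
$$\pi(O)\le C\Gamma/\Lambda+e^{C\Lambda}H(O',T).$$
\end{lem}

\begin{proof}
Put $n=\lceil T/\Lambda\rceil<T$. Let $\mathcal A_k$ be the event that $\operatorname{dist}(X_k,O^c)>\sqrt n$ and $X_k,\ldots,X_{k+n}\in O$. By the invariance principle, the walk $x+Y^0$ with $x\in O$ satisfies $\mathcal A_n$ with probability at least $c$. Lemma \ref{comp}, applied to this indicator over $2n$ steps, gives
$$c\,\pi(O)\le\av{\one_{\mathcal A}}+4n\av e.$$
On $\mathcal A_k$ at least one of the following holds:
\begin{itemize}
\item[(a)] $O'$ is visited in $[k,k+n]$;
\item[(b)] the energy spent in $[k,k+n)$ exceeds $1$;
\item[(c)] $X_k\in O\setminus O'$, $\operatorname{dist}(X_k,O^c)>\sqrt n$, and the first $n$ terms of the plan at time $k$ have energy at most $1$.
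\end{itemize}
The frequencies of (a) and (b) are at most $H(O',T)$ and $n\av e$.

The event (c) belongs to $\F_k$. Let $v=\pm2W/n$, directed towards $O'$, and let $B=\{|Y_t-vt|\le\sqrt n\text{ for all }t\le n\}$. Under the constant plan $v$ this event has probability at least $c$. On (c), the relative entropy of that walk with respect to the free walk of the plan at time $k$ is at most $4+4nv^2\le C\Lambda$. By \eqref{dv}, the latter walk satisfies $B$ with probability at least $e^{-C\Lambda}$. On $B$ the level leaves $O\setminus O'$ into $O'$ within $n$ steps. Hence (c) has frequency at most $e^{C\Lambda}H(O',T)$, and the lemma follows.
\end{proof}

\begin{prop}\label{tower}
Let $O_0$ be $\{x\le0\}$ or $\{x>L\}$. Let $O_0\subset O_1\subset\cdots\subset O_r$, $r\ge1$, be half-lines such that each $O_i\setminus O_{i-1}$ lies in one zone and has at most $W$ points. There is a constant $C_1\geq1$, independent of $r$, such that $\pi(O_r)\le C_1\Gamma/l_{2r-1}$ whenever $l_{2r-1}$ exceeds a sufficiently large constant.
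\end{prop}

\begin{proof}
Fix $C\ge1$ that serves in Lemmas \ref{touch} and \ref{cross} and in the bound $H(O_0,T)\le T\pi(O_0)\le C\Gamma/l_0$. Put $C_1=2C^2+1$ and $C_2=C(C_1+1)$. Suppose that $i\le r$ and $H(O_{i-1},T)\le C_2\Gamma/l_{2i-2}$. Lemma \ref{cross} with $\Lambda=l_{2i-1}/(2C)$ gives
$$\pi(O_i)\le2C^2\Gamma/l_{2i-1}+C_2\Gamma e^{-l_{2i-1}/2}\le C_1\Gamma/l_{2i-1},$$
because $l_{2i-1}\ge l_{2r-1}$ is large. Lemma \ref{touch} with $\Lambda=l_{2i-1}$ then gives $H(O_i,T)\le C_2\Gamma/l_{2i}$. The claim follows by induction.
\end{proof}

\subsection{The price of a long sojourn in a zone}
For $\Lambda\le\ln L$ and $0<\eps<1$ put
$$N=\ln\Lambda,\quad n_0=\lceil T/\Lambda\rceil,\quad n_1=\lceil T/N^2\rceil,\quad E_*=\tfrac12(1-\eps)\sigma^2N\ln N.$$
In this subsection $\Lambda$ exceeds a sufficiently large constant depending on $\eps$.

\begin{lem}\label{persist}
If the first $n_1$ terms of a plan have energy at most $E_*$, then
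$$\PP\Big\{\min_{t\le n_1}Y_t>-N^2\sqrt{n_0}\Big\}\le N^{-2}.$$
The same holds for $-Y$.
\end{lem}

\begin{proof}
By Hardy's inequality, $\sum_{t=1}^{n_1}d(t)^2/t^2\le4E_*$. Call $t$ good if $d(t)^2\le(2-\eps)\sigma^2t\ln N$. The sum of $1/t$ over the other $t\le n_1$ is at most $(1-\eps/2)N$. The sum of $1/t$ over $[N^4n_0,n_1]$ is $N-O(\ln N)$, so the good times in this range contribute at least $\eps N/3$. Put $s_0=n_0$. A greedy choice gives good times $s_1<\dots<s_q\le n_1$ with $s_j\ge N^4s_{j-1}$ and $\eps N/(15\ln N)\le q\le N$.

By Chebyshev's inequality, $|M_{s_{j-1}}|\le\sqrt{s_j}$ for all $j$, except with probability $CN^{-3}$. Consider the independent events
$$M_{s_j}-M_{s_{j-1}}\le-\big(\sigma\sqrt{(2-\eps)\ln N}+2\big)\sqrt{s_j}.$$
Since $\sum_{k<s_j}|u_k|\le\sqrt{s_jE_*}$, formula \eqref{var} shows that the left side has variance $(1+o(1))\sigma^2s_j$ as $N\to\infty$. The Berry--Esseen error is at most $L^{-c}$, while $N\le\ln\ln L$. So each event has probability at least $N^{-1+\eps/3}$. Outside the exceptional set, any one of them gives $Y_{s_j}\le-\sqrt{s_j}\le-N^2\sqrt{n_0}$. The probability in the lemma is therefore at most $CN^{-3}+\exp(-qN^{-1+\eps/3})\le N^{-2}$. The proof for $-Y$ is the same.
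\end{proof}

Fix a zone $Z$. The \emph{age} at time $k$ is the least $n\ge0$ with $X_{k-n}\notin Z$. Let $\nu$ be the frequency of age $2n_1$. Each larger age has frequency at most $\nu$, and the ages below $n$ have total frequency $H(Z^c,n)$.

\begin{prop}\label{price}
If $\pi(Z^c)\le\Gamma/\Lambda$, then
$$H(Z^c,2n_1)\le\frac{C\Gamma}{N^2},\qquad\nu\le\frac{\av{u^2}}{E_*}+\frac{C\gamma}{N^2}.$$
\end{prop}

\begin{proof}
Apply Lemma \ref{touch}, with $C_0$ in place of $\Lambda$, to the two half-lines forming $Z^c$. We get $H(Z^c,n_0)\le Cn_0\gamma$, and subadditivity gives the first claim.

Call $k$ a start if $X_k\notin Z$ and $X_{k+1},\ldots,X_{k+2n_1}\in Z$. Starts have frequency $\nu$, and their intervals $[k+1,k+2n_1]$ are disjoint. So the starts whose interval carries energy above $E_*$ have frequency at most $\av{u^2}/E_*$. Let $\nu'$ be the frequency of the other starts.

Each of these produces $n_0$ times $t\in(k,k+n_0]$ with three properties: $Z^c$ is visited in $[t-n_0,t)$; the first $n_1$ terms of the plan at time $t$ have energy at most $E_*$; and $X_t,\ldots,X_{t+n_1}\in Z$. By Lemma \ref{persist}, such times with $\operatorname{dist}(X_t,Z^c)\le N^2\sqrt{n_0}$ have frequency at most $N^{-2}H(Z^c,n_0)$.

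At the remaining times the level has moved by more than $N^2\sqrt{n_0}$ since its first visit to $Z^c$ in $[t-n_0,t)$. There are three possibilities.
\begin{itemize}
\item The window contains a state outside $[1,L]$. This has frequency at most $Cn_0\gamma/L$.
\item The sum of $|u_j|$ over the window exceeds $\frac12N^2\sqrt{n_0}$, so its energy exceeds $N^4/4$. This has frequency at most $Cn_0\gamma/N^4$.
\item The martingale part moves by $\frac12N^2\sqrt{n_0}$ after that visit. By Kolmogorov's inequality this has frequency at most $CN^{-4}H(Z^c,n_0)$.
\end{itemize}
Altogether $n_0\nu'\le Cn_0\gamma/N^2$.
\end{proof}

\begin{cor}\label{order}
Suppose that $\pi(I)\ge\frac12$ for an interval $I$ of $W$ levels. Then $\Gamma\ge c$. If $m=0$, then $\Gamma\ge cL$. If some zone satisfies the assumption of Proposition \ref{price} with $\eps=\frac12$, then $\Gamma\ge cN\ln N$.
\end{cor}

\begin{proof}
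By \eqref{conc}, there is $n\le CT$ such that $\PP\{x+Y_n\in I\}\le\frac1{10}$ for all $x$ and all plans. Lemma \ref{comp} with $F=\one\{X_{k+n}\notin I\}$ gives $\frac12+2n\av e\ge-\ln(e^{-1}+\frac1{10})>\frac34$. Hence $\Gamma\ge c$.

For any zone $Z$, conditioning on $\F_{k-n}$ gives $\frac12\le\pi(I)\le H(Z^c,n+1)+\frac1{10}$. If $m=0$, then $H(Z^c,n+1)\le C\Gamma/L$. In the last case, $H(Z^c,n+1)\le H(Z^c,2n_1)+(n+1)\nu\le C\Gamma/(N\ln N)$.
\end{proof}

\subsection{The value of a long sojourn}
The exact constants require two more bounds, both valid for all plans.

\begin{lem}\label{exit}
The mean exit time of $x+Y$ from an interval of at most $L$ integers is at most $(1+o(1))L^2/(4\sigma^2)$, uniformly in $x$ and the plan.
\end{lem}

\begin{proof}
Let $\tau$ be the exit time. Fix $\delta>0$ and $j\ge1$, and put $n=\lceil\delta L^2\rceil$. Given any sequence of plans, pass to a subsequence along which the means and variances of $(Y_{in}-Y_{(i-1)n})/L$, $i\le j$, converge, with infinite limits allowed for the means. If a mean is infinite, then $\PP\{\tau>jn\}\to0$. Otherwise these increments converge to independent normal variables, whose variances are at least $\sigma^2\delta$ by \eqref{var} and $\sigma^2\ge1$. The limit of $(Y_{in}/L)_{i\le j}$ is then $(\sigma\beta(i\delta))_{i\le j}$ plus an independent vector.

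By Anderson's inequality \cite{An}, a shift cannot increase the probability that a centred Gaussian vector lies in a symmetric convex set. Therefore
$$\limsup\PP\{\tau>jn\}\le\PP\{|\sigma\beta(i\delta)|\le\tfrac12\text{ for all }i\le j\}.$$
By \eqref{conc}, the tails of $\tau/L^2$ are uniformly exponential, so we may sum over $j$. As $\delta\to0$, the resulting bound on $\E\tau/L^2$ tends to the mean exit time of $\sigma\beta$ from $[-\frac12,\frac12]$, which is $1/(4\sigma^2)$.
\end{proof}

\begin{lem}\label{value}
Fix $\eps,\eta,A>0$. There is $R$ such that the following holds for all large $V$, with $U=V^2/\sigma^2$. Let $n'=\lceil\eta V^2\rceil$ and $n''\le AV^2$, and let the first $n''$ terms of a plan have energy at most $V$. For any $x$ put $x_t=(x-Y_t)/V$ and $\tau=\min\{t:x_t\le0\}$. Then
$$\E\sum_{n'\le t<\tau\wedge n''}\big(\chi-\min(x_t,2R)\big)\le(1+\eps)U.$$
\end{lem}

\begin{proof}
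We may assume $n''>n'$. Put $s_0=(n''-n')/U\le A\sigma^2$. We first show that, for large $R$ and every continuous piecewise linear $g$ on $[0,s_0]$ with $g(0)>0$,
\begin{equation}\label{brown}
\E\int_0^{\tau_g\wedge s_0}\big(\chi-\min(g+\beta,2R)\big)\,ds\le1+\eps/2.
\end{equation}
Extend $g_R=\min(g,R)$ beyond $s_0$ by a line, apply \eqref{chi}, and let the slope tend to $-\infty$. This gives $\E\int_0^{\tau_{g_R}\wedge s_0}(\chi-g_R-\beta)\,ds\le1$. Let $\beta^*=\max_{s\le s_0}|\beta(s)|$. On $\{\beta^*<R\}$ the two truncated passage times agree, and $\min(g+\beta,2R)\ge g_R+\beta$. The complement contributes at most $2s_0\E[\chi+R+\beta^*;\beta^*\ge R]$, which is small for large $R$. This proves \eqref{brown}.

Interpolate linearly and write $x_{n'+sU}=g(s)+b(s)$, where $b$ is the martingale part after time $n'$. Then $g(0)=x_{n'}$, the function $g-g(0)$ is deterministic, and $b$ is independent of the first $n'$ steps. Since $\sum_{t<n''}|u_t|=o(V^2)$, the invariance principle holds uniformly over the plans considered. So $b$ can be coupled with $\beta$, independently of the first $n'$ steps, in such a way that $\max|b-\beta|\le\delta$ with probability at least $1-\delta$, where $\delta\to0$ as $V\to\infty$.

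On this event, the passage times of $g+b$ and $g+\beta$, truncated at $s_0$, lie between $\tau_{g-\delta}\wedge s_0$ and $\tau_{g+\delta}\wedge s_0$. Let $\vartheta(a)$ be the mean of $\tau_g\wedge s_0$ when $g(0)=a$. It is non-decreasing with values in $[0,s_0]$, so by \eqref{conc}
$$\E[\vartheta(x_{n'}+\delta)-\vartheta(x_{n'}-\delta)]\le s_0\sup_a\PP\{|x_{n'}-a|\le\delta\}\to0.$$
The summand is a bounded Lipschitz function of $x_t>0$. Hence on $\{\tau>n'\}$ the sum divided by $U$ differs from the integral in \eqref{brown} by $o(1)$ in mean. On $\{\tau\le n'\}$ the sum is empty.
\end{proof}

\section{Release rules and their costs}\label{S3}

Fix $0<\eps<\frac14$. In this section the constants may depend on $\eps$ and on a function $g\in\mathcal G$ chosen below. Put $K=(\ln L)^2$. A step from a level at most $L$ is \emph{big} if $\xi_{k+1}>K$. Its conditional probability is at most $L^{-30}$.

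\subsection{Two manoeuvres}
Attach a gauge to one of the two boundaries, which we call its \emph{wall}. Let $x$ be the signed distance of the level from the gauge, with $x\le0$ on the side of the wall (the outer side) and $x>0$ on the inner side. To \emph{push} with speed $v$ means to take $u=v$ if the wall is the lower boundary, and $u=-v$ if it is the upper one.

The \emph{leap} has parameters $D\in[L^{1/4},L]$ and $\Lambda\le2\ln L$. Put
$$N=\ln\Lambda,\quad a_j=2^j(1+4\eps)\sigma\sqrt{2\ln N},\quad t_0=\lceil D^2\Lambda^{-1-\eps}\rceil,\quad T_j=\lceil D^2/a_j^2\rceil,$$
and let $j_*$ be the largest $j$ with $a_j^2\le\Lambda^{1+\eps}$. The leap consists of attempts $j=0,\ldots,j_*$. In attempt $j$, the total push after $t\le T_j$ steps is
$$a_j\min\big(t/\sqrt{t_0},\sqrt t\,\big).$$
The attempt \emph{fails} at the first $t\in[t_0,T_j]$ with $x\le0$, and then the next attempt begins. If it reaches $T_j$ without failing, the leap \emph{lands}. The leap is interrupted if the level leaves the two zones adjacent to the gauge. It is \emph{lost} if the level leaves them towards the wall, or if attempt $j_*$ fails.

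For large $\Lambda$ we have $j_*\le N$. From any starting point, the leap lasts at most $2D^2/a_0^2$ steps, has speeds at most $L^{-1/5}$, and has energy at most $L$.

\begin{lem}\label{leap}
Suppose that the outer zone has at least $\eps^2D$ points, the inner zone has at least $2D$ points, and initially $|x|\le K$. For sufficiently large $\Lambda$:
\begin{itemize}
\item[(a)] the mean energy is at most $\frac12(1+17\eps)\sigma^2N\ln N$, and the mean number of attempts is at most $2$;
\item[(b)] the leap is lost with probability at most $e^{-\Lambda}$.
\end{itemize}
Moreover, uniformly as $\Lambda\to\infty$, with probability $1-o(1)$ it lands at $x=(1+o(1))D$.
\end{lem}

\begin{proof}
Realize the attempts by independent free walks. Let $M^j$ be their martingale parts, and put $\zeta_j=\max_{t\le t_0}|M^j_t|$. A big step occurs with probability at most $L^{-28}$, which is negligible in all the claims, so we exclude it. Then throughout attempts $0,\ldots,j$,
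\begin{equation}\label{depth}
x\ge-K-\zeta_0-\dots-\zeta_j.
\end{equation}
Indeed, the push is nonnegative during the first $t_0$ steps of an attempt, and every later step starts from $x>0$.

Call attempt $j$ calm if $|M_t^j|\le(1-\eps)a_j\sqrt t$ for $t_0\le t\le T_j$. Cover this range by at most $CN$ intervals $[s,(1+\eps)s]$ and apply \eqref{bern} to each. Since $(1-\eps)^2(1+4\eps)^2\ge(1+\eps)(1+3\eps)$, the attempt is not calm with probability at most
$$CN\cdot N^{-(1+2\eps)4^j}\le e^{-ca_j^2}.$$
By \eqref{depth}, a calm attempt $j$ can fail only if $K+\zeta_0+\dots+\zeta_{j-1}\ge\eps a_j\sqrt{t_0}$. This is impossible for $j=0$, and has probability at most $2j\exp(-ca_j^2/j^2)$ for $j\ge1$. So attempt $j$ is made and fails with probability at most
$$q_j=\exp\big(-ca_j^2/(j+1)^2\big).$$

The energy of attempt $j$ is at most $a_j^2(1+\frac14\ln(T_j/t_0))\le4^ja_0^2(1+\frac14(1+\eps)N)$. Since $\sum_j4^{j+1}q_j\to0$ as $\Lambda\to\infty$ and $(1+4\eps)^2(1+\eps)\le1+16\eps$, we obtain (a).

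We have $q_{j_*}\le\exp(-c\Lambda^{1+\eps}/N^2)$. By \eqref{depth} and \eqref{bern}, a bound of the same form holds for the probability of reaching $x\le-\eps^2D$. This gives (b). Finally, attempt $0$ has total push $(1+o(1))D$, and $\max_{t\le T_0}|M_t^0|$ is of order $D/a_0=o(D)$ in probability. Together with $q_0\to0$ and (b), this proves the last claim.
\end{proof}

The \emph{return} is used at a gauge placed at $\lfloor L/2\rfloor$ whose adjacent zones have at least $L/5$ points each. Given a large $\Lambda\le2\ln L$, put $n=\lceil L^2/(C_3\Lambda)\rceil$, where $C_3$ is a large constant. Take $u=0$ for $n$ steps. Then drive the level towards the gauge in stages $j=0,\ldots,\lceil L/\sqrt n\,\rceil$, stopping when it crosses the gauge. Stage $j$ has $\lceil2^{-j}n\rceil$ steps and speed $2^j/\sqrt n$. The return is \emph{lost}, and is stopped, if the level leaves the two adjacent zones or the stages run out. There are $O(\sqrt{\ln L})$ stages, so again the speeds are at most $L^{-1/5}$ and the energy is at most $L$.

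\begin{lem}\label{return}
A return started within distance $K$ of its gauge has mean energy at most $C$, and is lost with probability at most $e^{-\Lambda}$.
\end{lem}

\begin{proof}
It lasts at most $4n$ steps. Let $\zeta$ be the largest absolute value of its martingale part. Until the final crossing, the distance from the gauge plus the total push made is at most $K+\zeta$. So stage $j$ is reached only if $K+\zeta\ge j\sqrt n$, which has probability at most $Ce^{-cj^2}$. The energy of that stage is at most $2^{j+1}$, and the first claim follows. A loss requires a big step or $K+\zeta\ge L/8$. By \eqref{bern}, this has probability at most $e^{-\Lambda}$ when $C_3$ is large.
\end{proof}

\subsection{Construction of the rules}
For sloping costs put
\begin{equation}\label{scales}
G=\tfrac12\kappa\sigma^2\Psi_{2m},\quad V=\Big(\frac{\sigma^2GL}h\Big)^{1/3},\quad U=\frac{V^2}{\sigma^2},\quad\omega=\frac{hV}L=\frac GU=\Big(\frac{\kappa\sigma^4h^2\Psi_{2m}}{2L^2}\Big)^{1/3}.
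\end{equation}
A wall has index $0$, and we put $y_0=0$. Its gauge of index $i$, $1\le i\le r$, is placed at distance $y_i=\lceil2^{i-r}y_*\rceil$ from it. Put $D_i=(y_{i+1}-y_i)/2$ for $0\le i<r$. There are three layouts.
\begin{itemize}
\item[(E)] Constant costs and $m=2r$. Both boundaries are walls, $y_*=\eps L$, and $D_r=L/2-y_r$.
\item[(O)] Constant costs and $m=2r-1$. Both boundaries are walls and $y_*=L/2$. The two gauges of index $r$ are replaced by one gauge at $\lfloor L/2\rfloor$.
\item[(S)] Sloping costs and $m=r$. Fix $g\in\mathcal G$ and take $\eps<1/(3g(0))$. Only the upper boundary is a wall, $y_*=\eps V$, and $D_r=g(0)V$.
\end{itemize}
Assume for now that $r=0$ or that $l_{2r-1}$ exceeds a large constant. Then $2^r=L^{o(1)}$, so all $D_i\ge L^{1/4}$, and the zones are as wide as Lemmas \ref{leap} and \ref{return} require.

Time is divided into \emph{rounds}. A round belongs to the gauge or wall just crossed, or to the last of them if several were crossed in one step. It consists of a manoeuvre followed by a wait. Crossing any other gauge or wall ends the round at once. During the wait, any crossing ends it. The manoeuvres are as follows.
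\begin{itemize}
\item At a gauge of index $i\ge1$, make a leap with $D=D_i$ and $\Lambda=2l_{2i-1}$.
\item At the central gauge of (O), make instead a return with $\Lambda=2l_{2r-1}$. Its final crossing begins a new round.
\item At a wall, as soon as the level is at most $L$, push with speed $\frac12$ for $\lceil2D_0\rceil$ steps. New damage begins a new round. By the law of large numbers and transience, with probability at least $c$ this push is completed at a distance between $D_0/2$ and $3D_0/2$ from the wall.
\end{itemize}
During a wait $u=0$, except in the lowest zone of (S). There the total push after $t$ steps of waiting is $V(g(t/U)-g(0))$. In (S), a visit to level $0$ only ends a manoeuvre in progress, waits continue through it, and the process starts with a wait. All these instructions use only the readings.

Let $\nu_i$ be the frequency of times at which a round of index $i$ begins. A round is \emph{regular} unless it was started by a big step. Irregular rounds have frequency at most $L^{-30}$, and their cost is negligible below.

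\begin{lem}\label{guards}
If $r\ge1$, the damage at the walls and the regulation in manoeuvres of index less than $r$ contribute at most $C\nu_r+L^{-10}$ to $J$. If $r=0$, the damage at the walls and the regulation in all manoeuvres contribute at most $CL\nu_0+L^{-10}$.
\end{lem}

\begin{proof}
If the lower boundary is a wall, then $\pi(\{0\})\le\nu_0$. For the upper wall put $y=L+1-X$. An overshoot of size $b$ is followed by $b/(1-\rho_2)$ steps above $L$ on average. Hence
$$\pi(\{x>L\})\le C\av{e^{-cy}\one\{y\ge1\}}.$$
The pushes at the walls contribute at most $C\nu_0$ to the right side. At any other time with $1\le y\le K$, the controls are at most $L^{-1/5}$ in absolute value for the next $y^2$ steps, or until the level exceeds $L$. By \eqref{kl}, \eqref{dv} and comparison with $Y^0$, the level exceeds $L$ within $y^2$ steps with probability at least $c$. So for each $y\le K$ these times have frequency at most $Cy^2\nu_0$. Summing over $y$, we get $\pi(\{x>L\})\le C\nu_0+L^{-20}$. A push at a wall has energy at most $L$. Thus index $0$ contributes at most $CL\nu_0+L^{-15}$.

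Let $1\le i\le r$. Apart from big steps, the indices of consecutive rounds differ by at most one. A regular round of index $i-1$ ends at the inner end of its inner zone with probability at least $c$. A regular round of index $i$ can be followed by index $i-1$ only after a loss or a big step. The numbers of passages between the indices $\{<i\}$ and $\{\ge i\}$ in the two directions differ by at most one. Therefore
$$\nu_{i-1}\le C\,l_{2i-2}^{-2}\,\nu_i+CL^{-30}.$$
By the first paragraph and Lemma \ref{leap}, a round of index $i-1$ can be charged $Cl_{2i-2}l_{2i-1}$. Since $l_{2i-1}$ is large, up to negligible terms this index contributes at most $\nu_i$, and $\nu_{i-1}\le\nu_i/2$. Summation over $i$ finishes the proof.
\end{proof}

\subsection{The case of constant costs}

\begin{prop}\label{up1}
For constant costs, $\Delta_m(L)\le C\Psi_m/L^2$ for all $m$. For fixed even $m\ge2$, $\Delta_m(L)\le(2+o(1))\kappa\sigma^4\Psi_m/L^2$.
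\end{prop}

\begin{proof}
If $l_m$ is below the large constant required above, use only $m'$ gauges, where $m'$ is the largest number with $l_{m'}$ above that constant. Then $\Psi_{m'}\le C$. So we may assume that the construction applies.

In layout (O), a regular central round lasts at least $cL^2/l_m$ steps with probability at least $\frac12$. Hence $\nu_r\le Cl_m/L^2$, and Lemmas \ref{return} and \ref{guards} give the claim.

In layout (E), Wald's identity shows that a wait started at $x$ in the central zone has mean length at least $(D_r^2-(x-D_r)^2)/\sigma^2$. Hence $\nu_r\le C/L^2$, and Lemmas \ref{leap} and \ref{guards} give the first claim. For fixed $r\ge1$ the leap lands at $(1+o(1))D_r$ with probability $1-o(1)$, so $\nu_r\le(1+o(1))\sigma^2/D_r^2$. Consequently
$$J-c_L\le(1+o(1))\,\frac{(1+17\eps)\kappa\sigma^2\Psi_m}2\cdot\frac{4\sigma^2}{(1-2\eps)^2L^2},$$
and $\eps$ is arbitrary.
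\end{proof}

\subsection{The case of sloping costs}

\begin{prop}\label{up2}
For sloping costs, $\Delta_m(L)\le C\omega$ for all $m$. For fixed $m\ge1$, $\Delta_m(L)\le(\chi+o(1))\omega$.
\end{prop}

\begin{proof}
As before, we may discard gauges so that the construction applies. Use layout (S). With probability at least $c$, a regular round of index $m$ contains a wait of at least $cU$ steps. So $\nu_m\le C/U$. By Lemmas \ref{leap} and \ref{guards}, the regulation in manoeuvres and the upper damage cost at most $CG/U=C\omega$. Regulation during waits costs at most $C/V^2\le C\omega/G$.

Put $y=L+1-X$ and $f=e^{\theta y/V}$ with a small $\theta>0$. A step with push $v$ from a level at most $L$ multiplies the mean of $f$ by at most $\exp(\theta v/V+C\theta^2/V^2)$. The level falls by at most one per step. So in a round of index $m$ each attempt (for $m=0$, the push) starts at $y\le y_m+1$. It has total push $O(V)$ and length $O(V^2)$, and therefore the mean of $f$ at any stopping time within it is at most $C$. Since the last slope of $g$ is negative, for small $\theta$ a wait in the lowest zone in a regular round satisfies
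\begin{equation}\label{ui}
\E[f\text{ after }t\text{ steps of waiting};\ \text{the wait is not over}]\le Ce^{-ct/U}.
\end{equation}
At times with $y\le y_m$ we have $f\le C$. Hence $\av f\le C$. The frequency of level $0$ is thus at most $Ce^{-\theta L/V}$, which is negligible because $V\le CL^{2/3}$. At normal levels $c_X-c_L\le C\omega y/V$, so the excess water cost is at most $C\omega$. This proves the first claim.

Now fix $m\ge1$, so that $G\to\infty$. For $y=O(V)$ we have $c_X-c_L=\omega(y/V+o(1))$ at normal levels. Thus the times with $y\le y_m$ contribute at most $(\eps+o(1))\omega$ to the excess water cost. In a regular round of index $m$ the leap lasts $o(U)$ steps, and with probability $1-o(1)$ it lands at $y=y_m+(g(0)+o(1))V$. During the wait, $(y-y_m)/V$ converges on the time scale $U$ to $g+\beta$ stopped at $\tau_g$. The bound \eqref{ui} gives convergence of the means. So the round has mean length at least $(\E\tau_g-o(1))U$, and its times with $y>y_m$ have mean excess water cost
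$$\omega U\Big(\E\int_0^{\tau_g}(\eps+g+\beta)\,ds+o(1)\Big).$$
The leap costs at most $(1+17\eps+o(1))G$ on average, and $G=\omega U$. With Lemma \ref{guards} we obtain
$$\frac{J-c_L}\omega\le\frac{1+17\eps+\E\int_0^{\tau_g}(g+\beta)\,ds}{\E\tau_g}+2\eps+o(1).$$
Let $\eps\to0$ and then take the infimum over $g$.
\end{proof}

\section{Solution of the control problem}\label{S4}

The assumptions are those of the introduction. The constants implied by $\asymp$ do not depend on $m$ or $L$.

\begin{thm}\label{T1}
Let the water costs be constant. For all large $L$ and all $0\le m<L$,
$$\Delta_m(L)\asymp\Psi_m/L^2.$$
For every fixed even $m\ge2$, as $L\to\infty$,
$$\Delta_m(L)\sim\frac{2\kappa\sigma^4\,l_ml_{m+1}}{L^2}.$$
\end{thm}

\begin{proof}
The upper bounds are Proposition \ref{up1}. For the lower bounds fix gauges and a rule, and take $W=L$ and $I=[1,L]$. We may assume $\pi(I)\ge\frac12$, since otherwise $\gamma\ge cL$. Corollary \ref{order} settles the case $m=0$ and the case where $l_m$ is below any given constant. So let $m\ge1$ and let $l_m$ be large. We apply Proposition \ref{tower} to the chains $\{x\le z_i\}$ and $\{x>z_{m+1-i}\}$, where $z_0=0$ and $z_{m+1}=L$.

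If $m=2r-1$, the two half-lines of index $r$ cover all levels. Hence $1\le2C_1\Gamma/l_m$, as required.

If $m=2r$, they cover the complement of the zone $Z=(z_r,z_{r+1}]$. So Proposition \ref{price} applies with $\Lambda=l_{m-1}/(2C_1)$, for which $N=l_m-O(1)$. Corollary \ref{order} gives $\Gamma\ge c\Psi_m$.

Now let this even $m$ be fixed. Apply Lemma \ref{exit} at each time of age $2n_1$. It shows that the ages at least $2n_1$ have total frequency at most $(1+o(1))\nu L^2/(4\sigma^2)$. By Proposition \ref{price},
$$1\le\frac{C\Gamma}{N^2}+(1+o(1))\frac{\Gamma}{4\sigma^2\kappa E_*}.$$
Thus $\Gamma\ge(1-\eps-o(1))\,2\kappa\sigma^4l_ml_{m+1}$ for every $\eps>0$.
\end{proof}

\begin{thm}\label{T2}
Let the water costs be sloping. For all large $L$ and all $0\le m<L$,
$$\Delta_m(L)\asymp(\Psi_{2m}/L^2)^{1/3}.$$
The constant $\chi$ of \eqref{chi} is positive and finite, and for every fixed $m\ge1$, as $L\to\infty$,
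$$\Delta_m(L)\sim\chi\Big(\frac{\kappa\sigma^4h^2\,l_{2m}l_{2m+1}}{2L^2}\Big)^{1/3}.$$
\end{thm}

\begin{proof}
The upper bounds are Proposition \ref{up2}. Use the notation \eqref{scales}, and fix gauges and a rule. We may assume $\gamma\le(\chi+1)\omega$. Since $\phi(1-s)-\phi(1)\ge cs$, Markov's inequality gives $\pi(I)\ge\frac12$ for $I=(L-W,L]$ and $W=\lceil CV\rceil$ with a large $C$. In particular $\Gamma\le CG$.

For the order we must show that $\Gamma\ge c\Psi_{2m}$. By Corollary \ref{order} we may assume that $m\ge1$ and that $l_{2m}$ is large. Apply Proposition \ref{tower} to
$$O_i=\{x>\max(z_{m+1-i},L-W)\},\qquad0\le i\le m,$$
where $z_{m+1}=L$. It gives $\pi(O_m)\le C_1\Gamma/l_{2m-1}\le CG/l_{2m-1}<\frac12$. So $O_m$ does not contain $I$, which means that $O_m=\{x>z_1\}$. Since $\pi(\{0\})\le C\gamma/L$, the zone $Z=(0,z_1]$ satisfies the assumption of Proposition \ref{price} with $\Lambda=l_{2m-1}/(2C_1)$. Corollary \ref{order} gives $\Gamma\ge c\Psi_{2m}$. Comparison with Proposition \ref{up2} shows that $\chi>0$, and finiteness is clear from \eqref{chi}.

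Now fix $m\ge1$, small $\eps,\eta>0$ and a large $A$. Take $R$ from Lemma \ref{value}. Proposition \ref{price} yields
\begin{equation}\label{reg}
H(Z^c,2n_1)=o(1),\qquad\kappa\av{u^2}/\omega\ge(1-2\eps)U\nu-o(1).
\end{equation}
In particular $U\nu\le C$. Put $x_k=(z_1+1-X_k)/V$ and
$$F_k=\big(\chi-\min(x_k,2R)\big)\one\{X_k\in Z\}\le\chi.$$
We bound $\av F$ by splitting the times according to age.

The ages below $2n_1+\eta V^2$ contribute at most $C\eta+o(1)$. The ages at least $2n_1+\lfloor AV^2\rfloor$ contribute at most $CA^{-1/2}$, by \eqref{conc} and because $F_k>0$ requires $0<x_k<\chi$.

For the ages in between, apply Lemma \ref{value} to the plan at each time of age $2n_1$. Take for $n''$ the largest $n\le AV^2$ such that the first $n$ terms of this plan have energy at most $V$. The resulting contribution is at most $(1+\eps)U\nu$, up to two errors. The times omitted because of the energy restriction have frequency $O(V^2\av{u^2}/V)=O(G/V)$. The lemma also ignores exits from $Z$ to level $0$, and these change the average by $O(V^2\pi(\{0\}))=O(G/L)$. Both errors vanish, so
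$$\av F\le(1+\eps)U\nu+C\eta+CA^{-1/2}+o(1).$$

On $Z$ we have $c_{X_k}-c_L\ge(1-o(1))\,\omega\min(x_k,2R)$, and $\pi(Z)=1-o(1)$. Together with \eqref{reg} this gives
$$\gamma/\omega\ge(1-2\eps)U\nu+\chi-\av F-o(1)\ge\chi-C(\eps+\eta+A^{-1/2})-o(1).$$
Here $C$ does not depend on $\eps$, $\eta$ or $A$, and the theorem follows.
\end{proof}

Let $\log^*L$ be the least $k$ with $l_k=1$. The second question of the introduction has the following answer.

\begin{cor}\label{C}
Let $m=m(L)$. For constant costs, the ratio $\Delta_m(L)/\Delta_{L-1}(L)$ stays bounded as $L\to\infty$ if and only if $\log^*L-m$ is bounded above. For sloping costs, it stays bounded if and only if $\frac12\log^*L-m$ is bounded above.
\end{cor}

\begin{proof}
By Theorems \ref{T1} and \ref{T2}, the ratio has order $\Psi_m$ in the first case and $\Psi_{2m}^{1/3}$ in the second. The quantity $\Psi_k$ is bounded if and only if $l_k$ is bounded, that is, if and only if $\log^*L-k$ is bounded above.
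\end{proof}

\section{Example of linear costs}\label{S5}

Let the costs fall linearly from $\overline c$ at level $1$ to $\underline c$ at level $L$, so that $h=\overline c-\underline c$. The simplest wait uses a constant load slightly above one, which corresponds to $g(s)=a-\mu s$. Then $\E\tau_g=a/\mu$, and the integral in \eqref{chi} has mean $a^2/(2\mu)+a/(2\mu^2)$. Hence
$$\chi\le\min_{a,\mu>0}\Big(\frac\mu a+\frac a2+\frac1{2\mu}\Big)=\frac3{4^{1/3}}<1.89.$$

Take the numerical example of \cite{A}, in which $\overline c=2$, $\underline c=1$, $\sigma^2=1$, $\rho_2=\frac12$, $j_1=1$ and $j_2\approx1.34$. The best constant load found there is one, and its limiting cost is $\frac12(j_1+j_2)+\frac32\approx2.67$. Table \ref{tab} compares this with Theorem \ref{T2}. Memory alone makes the excess over $\underline c$ vanish, and a single gauge brings it within the factor $(\ln\ln L\cdot\ln\ln\ln L)^{1/3}$ of exact measurement, up to a constant.

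\begin{table}[ht]
\begin{tabular}{l|c}\hline
Control & Least cost in excess of $\underline c$\\ \hline
Constant load \cite{A} & $\approx1.67$\\
Any rule, no gauges & $\asymp L^{-1/3}$\\
Any rule, one gauge & $\sim\chi\,(\kappa l_2l_3/2)^{1/3}L^{-2/3}$\\
Any rule, two gauges & $\sim\chi\,(\kappa l_4l_5/2)^{1/3}L^{-2/3}$\\
Any rule, exact measurement & $\asymp L^{-2/3}$\\ \hline
\end{tabular}
\medskip
\caption{Excess cost as $L\to\infty$ in the example of linear costs}\label{tab}
\end{table}

\begin{thebibliography}{99}
\bibitem{A07} V. M. Abramov, Optimal control of a large dam, \emph{J. Appl. Probab.} 44 (2007), 249--258.
\bibitem{A} V. M. Abramov, Optimal control of a large dam, taking into account the water costs, arXiv:math/0701458.
\bibitem{A18} V. M. Abramov, Optimal control of a large dam with compound Poisson input and costs depending on water levels, arXiv:1811.03445.
\bibitem{An} T. W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, \emph{Proc. Amer. Math. Soc.} 6 (1955), 170--176.
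\bibitem{AHS} B. Ata, J. M. Harrison and L. A. Shepp, Drift rate control of a Brownian processing system, \emph{Ann. Appl. Probab.} 15 (2005), 1145--1160.
\bibitem{BCS} A. Bensoussan, M. \c{C}akany{\i}ld{\i}r{\i}m and S. P. Sethi, Partially observed inventory systems: the case of zero-balance walk, \emph{SIAM J. Control Optim.} 46 (2007), 176--209.
\bibitem{B} L. Breiman, First exit times from a square root boundary, \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, Vol. II, Part 2, 1967, 9--16.
\bibitem{DE} P. Dupuis and R. S. Ellis, \emph{A Weak Convergence Approach to the Theory of Large Deviations}, Wiley, 1997.
\bibitem{F} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, 1971.
\bibitem{HLP} G. H. Hardy, J. E. Littlewood and G. P\'olya, \emph{Inequalities}, 2nd ed., Cambridge University Press, 1952.
\bibitem{KR} J. Kim and R. S. Randhawa, The value of dynamic pricing in large queueing systems, \emph{Oper. Res.} 66 (2018), 409--425.
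\bibitem{LS} M. Lifshits and E. Setterqvist, Energy of taut strings accompanying Wiener process, \emph{Stochastic Process. Appl.} 125 (2015), 401--427.
\bibitem{MBZ} N. Michelusi, L. Badia and M. Zorzi, Optimal transmission policies for energy harvesting devices with limited state-of-charge knowledge, \emph{IEEE Trans. Commun.} 62 (2014), 3969--3982.
\bibitem{QV} T. Qu and S. M. Varma, Efficiency-reward trade-off in queues with dynamic arrivals, arXiv:2602.00351.
\bibitem{SK} R. Srivastava and C. E. Koksal, Basic performance limits and tradeoffs in energy harvesting sensor nodes with finite data and energy storage, arXiv:1009.0569.
\end{thebibliography}

\end{document}
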